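# A Short Error Analysis of the Kernel Gain Function Approximation in the Feedback Particle Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taghvaei, Mehta and Meyn stated that the kernel approximation of the feedback particle filter gain has bias $O(\epsilon)$ and variance $O(N^{-1/2}\epsilon^{-1-d/4})$. Two scalar examples show that both estimates are false as stated. Corrected estimates with the same rates are proved by elementary arguments. The bias bound holds in its original form if the log-density has a bounded Hessian. The variance bound holds on bounded sets and outside an event of vanishing probability, if in addition the observation function has slightly more than two moments.

## I. Introduction

The feedback particle filter (FPF) estimates a hidden state $X_t\in\mathbb R^d$ from a scalar observation $Z_t$ by steering $N$ particles:

$$
\begin{aligned}
&\text{Signal:}&dX_t&=a(X_t)\,dt+dB_t,\\
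&\text{Observation:}&dZ_t&=h(X_t)\,dt+dW_t,\\
&\text{FPF:}&dX^i_t&=a(X^i_t)\,dt+dB^i_t+\mathsf K_t(X^i_t)\circ\big(dZ_t-\tfrac12(h(X^i_t)+\hat h_t)\,dt\big).
\end{aligned}
$$

Here $B,W,B^i$ are independent Wiener processes and $\hat h_t$ is the conditional mean of $h$. The gain $\mathsf K_t$ comes from a Poisson equation weighted by the particle density. The kernel method solves this equation with a Markov matrix of diffusion map type [4].

Theorem 2 of [1] gives bias and variance estimates for the method, with a sketch of proof. The closest rigorous work is the sequel [2], which describes the earlier arguments as formal. It treats log-densities that are quadratic up to a smooth bounded perturbation, with $h,\nabla h\in L^4$. Its bias analysis compares two Feynman–Kac representations and obtains a spectral gap from Foster–Lyapunov theory. It proves convergence as $N\to\infty$ for compactly supported densities, and the unbounded case is listed as open in [3].

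**The theorem of [1] cannot be proved at its literal strength, because it is false.** This note gives a counterexample to each part (Proposition 1) and proves corrected statements with the original rates (Theorem 1). The bias proof is an energy estimate for a single step of the chain, with no diffusion semigroup, Feynman–Kac formula or drift condition. The variance proof uses $L^1$ contraction and needs no spectral gap for the random matrix. No lemma of [1] or [2] is used.

Sec. II lists the assumptions, Sec. III defines the approximation, and Sec. IV states the results. The proofs are in the Appendix.

**Notation.** The spaces $L^p$ and $H^k$ are weighted by the density $\rho$ unless another measure is shown. The norm of $L^2$ is $\|\cdot\|$, and that of $L^2(\sigma)$ is $\|\cdot\|_\sigma$. Outside Appendix D, the positive constants $c,C$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on $\epsilon$ or $N$.

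## II. Preliminaries

### A. Problem Statement

Fix a time, and let $X^1,\dots,X^N$ be independent samples from $\rho=e^{-V}$. With $\hat h=\int h\rho$, the exact gain is $\mathsf K=\nabla\phi$, where $\phi\in H^1$ has mean zero and

$$\text{PDE:}\qquad \int\nabla\phi\cdot\nabla\psi\,\rho=\int(h-\hat h)\psi\,\rho\qquad\forall\psi\in H^1.\tag{1}$$

This is the weak form of $-\Delta_\rho\phi=h-\hat h$, where $\Delta_\rho=\Delta-\nabla V\cdot\nabla$.

### B. Assumptions

- **A1:** $V\in C^2$, and $\frac12|\nabla V|^2-\Delta V\to\infty$ as $|x|\to\infty$.
- **A2:** $h,\nabla h\in L^2$.
- **A3:** $\nabla^2V$ is bounded.

The first two are the assumptions of [1], and under them (1) has a unique solution [5, Thm. 2.2]. The third is added here. Under A1 and A3, the weight

$$w:=(1+|\nabla V|^2)^{1/2}$$

is Lipschitz and tends to infinity.

These assumptions include the setting of [2]. They also allow a Gaussian convolved with any compactly supported probability measure, since then $\nabla V$ is linear up to a bounded Lipschitz term. That case covers the numerical example of [1] and was left open in [2, Remark 2.1].

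### C. Two Standard Inequalities

Apart from textbook analysis, two facts are quoted.

- **Brascamp–Lieb** [6]: If $Y$ has density $e^{-U}$ with $\nabla^2U\ge\kappa I$, $\kappa>0$, then $\operatorname{Var}f(Y)\le\kappa^{-1}\mathsf E|\nabla f(Y)|^2$.
- **Moments** [7, Sec. 4.4]: Any $Y$ that satisfies this Poincaré inequality for all $f$ has $\mathsf E|Y-\mathsf EY|^k\le C_{k,d}\,\kappa^{-k/2}$ for every $k\geq1$.

## III. Kernel-based Approximation

**Operators.** Let $g_t(z)=(4\pi t)^{-d/2}e^{-|z|^2/4t}$, and let $G$ be convolution with $g:=g_\epsilon$. Let $\mu_N$ be the empirical measure of the samples. Suppressing $\epsilon$, define

$$
\begin{aligned}
s&=(G\rho)^{-1/2},&q&=s\rho,&Tf&=\frac{G(fq)}{Gq},&\pi&=(Gq)\,q,\\
s_N&=(G\mu_N)^{-1/2},&\nu_N&=s_N\mu_N,&T_Nf&=\frac{G(f\nu_N)}{G\nu_N},&\pi_N&=(G\nu_N)\,\nu_N.
\end{aligned}
$$

Then $T$ and $T_N$ are the Markov operators of [1]. They are reversible for the unnormalized measures $\pi$ and $\pi_N$. Since $g$ has a positive Fourier transform, $0\le T\le I$ on $L^2(\pi)$.

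**Fixed-point equations.**

$$
\begin{aligned}
&\text{Kernel approx:}&\phi_\epsilon&=T\phi_\epsilon+\epsilon(h-\hat h_\epsilon),\\
&\text{Empirical approx:}&\phi^{(N)}_\epsilon&=T_N\phi^{(N)}_\epsilon+\epsilon(h-\hat h_N).
\end{aligned}\tag{2}
$$

Solvability forces $\hat h_\epsilon$ and $\hat h_N$ to be the averages of $h$ under $\pi$ and $\pi_N$. The second equation is the one solved by Algorithm 1 of [1], whose recentering step removes constants. The derivation in [1] first writes the source term as a time integral. Theorem 1 concerns the implemented form (2), while Proposition 1 holds for both forms.

**Gain formulae.**

$$\text{(G1)}\quad\mathsf K_\epsilon=\nabla T\phi_\epsilon+\epsilon\nabla h,\qquad\qquad\text{(G2)}\quad\mathsf K_\epsilon=\nabla T\phi_\epsilon+\epsilon\nabla Th.$$

The empirical gain $\mathsf K^{(N)}_\epsilon$ is defined in the same way from $T_N$ and $\phi^{(N)}_\epsilon$.

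## IV. Error Analysis

Theorem 2 of [1] asserts, under A1–A2 and for both gain formulae, that

$$\|\mathsf K_\epsilon-\mathsf K\|\le C\epsilon+\text{h.o.t.},\qquad \mathsf E\|\mathsf K^{(N)}_\epsilon-\mathsf K_\epsilon\|\le\frac{C}{N^{1/2}\epsilon^{1+d/4}}+\text{h.o.t.}\tag{3}$$

The corrected statement is as follows.

**Theorem 1.** *Assume A1–A3, and use either (G1) or (G2).*

1. *(Bias) There are $C,\epsilon_0>0$, depending only on $\rho$, such that for $\epsilon\le\epsilon_0$ the solution $\phi_\epsilon\in L^2(\pi)$ exists, is unique up to a constant, and satisfies*
$$\|\mathsf K_\epsilon-\mathsf K\|\le C\epsilon\,\|\nabla h\|.$$

2. *(Variance) Suppose also that $h\in L^p$ for some $p>2$, and let $B$ be a ball. There is $C=C(\rho,h,B)$ such that, for each sufficiently small $\epsilon$, there are events $\Omega_N$ with $\mathsf P(\Omega_N)\to1$ as $N\to\infty$ and*
$$\mathsf E\Big[1_{\Omega_N}\big\|1_B(\mathsf K^{(N)}_\epsilon-\mathsf K_\epsilon)\big\|\Big]\le\frac{C}{N^{1/2}\epsilon^{1+d/4}}.$$

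### A. Difference from the Original Statement

Part 1 is the first estimate in (3), with no higher-order terms and the single extra hypothesis A3. Part 2 is weaker than the second estimate: it is local, it discards a rare event, and it assumes more about $h$. It also takes $N\to\infty$ at fixed $\epsilon$, as does the law of large numbers argument in [1]. These restrictions are not claimed to be minimal, but each estimate in (3) needs some amendment.

**Proposition 1.** *Let $d=1$.*

1. *If $\rho=\mathcal N(0,1)$ and $h(x)=x$, then $\mathsf E\|\mathsf K^{(N)}_\epsilon-\mathsf K_\epsilon\|=\infty$ for both formulae, all $N\ge2$ and all $\epsilon\le1/3$.*
2. *There are smooth $\rho,h$ satisfying A1–A2 such that $\|\nabla Th\|=\infty$ for all small $\epsilon$. Since (G1) and (G2) differ by $\epsilon(\nabla Th-\nabla h)$, they cannot both have finite bias.*

### B. Origin of the Ideas

The covariance formula for $\nabla T$ appears in [1]. Pathiraja and Stannat [3, Lemmas 2.1–2.2] combined it with log-concavity of the transition kernel when $\rho$ is strongly log-concave. The spectral gap argument in (10) is that of Andrieu and Power [8, Remark 6]. Lemma 2 adapts standard arguments found in [7]. Estimating a consistency error in the dual energy norm is classical; see [9] for graph Laplacians. Lemma 4 combines Doeblin's minorization, Kato's inequality and the heat kernel proof of the mean value inequality.

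## Appendix

In Sections A–C, assumptions A1–A3 hold and $\epsilon$ is small. In Sections A and B, constants depend only on $\rho$.

### A. Properties of the Kernel

Write $\mathsf E_x$, $\operatorname{Var}_x$, $\operatorname{Cov}_x$ for moments of a variable $Y$ with density $T(x,y)=g(x-y)q(y)/Gq(x)$. Put $\tilde Y=Y-\mathsf E_xY$.

**Lemma 1.** *The functions $\log q$ and $\log Gq$ have Hessians $O(1)$ and gradients $-\frac12\nabla V+O(\sqrt\epsilon\,w)$. Moreover,*

$$e^{c\epsilon w^2}q\lesssim Gq\lesssim\sqrt\rho,\qquad \pi\lesssim\rho,\qquad \Big|\log\frac{Gq}q\Big|+\Big|\log\frac\pi\rho\Big|\lesssim\epsilon w^2,\tag{4}$$

$$\operatorname{Var}_xf\le4\epsilon\,T(|\nabla f|^2)(x).\tag{5}$$

*Proof.* Let $F=e^{-U}$ with $|\nabla^2U|\le L=O(1)$, and let $Y$ have density proportional to $g(x-y)F(y)$. For $4L\epsilon\le1$, Brascamp–Lieb gives $Y$ the Poincaré constant $4\epsilon$. Differentiation gives

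$$\nabla\log GF=\frac{\mathsf EY-x}{2\epsilon}=-\mathsf E\nabla U(Y),\qquad\nabla^2\log GF=\operatorname{Cov}(\nabla U(Y))-\mathsf E\nabla^2U(Y)=O(1).$$

Hence

$$|\mathsf E\nabla U(Y)-\nabla U(x)|\le L\,\mathsf E|Y-x|\le L\big(\sqrt{4d\epsilon}+2\epsilon|\mathsf E\nabla U(Y)|\big),$$

so $\nabla\log GF=-\nabla U+O(\sqrt\epsilon+\epsilon|\nabla U|)$. By Taylor's formula, $GF/F$ lies between the two numbers

$$\int g(z)e^{-\nabla U\cdot z\mp L|z|^2/2}dz=(1\pm2L\epsilon)^{-d/2}\exp\frac{\epsilon|\nabla U|^2}{1\pm2L\epsilon}.$$

Apply these facts first to $F=\rho$ and then to $F=q$. This proves the derivative bounds and (5). It also gives $\log(\rho/q^2)=\epsilon w^2$ and $\log(Gq/q)=\epsilon w^2/4$, each up to $O(\epsilon+\epsilon^{3/2}w^2)$. These two expansions imply (4). ∎

**Lemma 2.** *For $\sigma\in\{\rho,\pi\}$,*

$$\|wf\|_\sigma\lesssim\|\nabla f\|_\sigma+\|f\|_\sigma,\tag{6}$$

*and the last term may be dropped if $\int f\sigma=0$. Furthermore, $\|w^j\nabla^k\phi\|\lesssim\|\nabla h\|$ whenever $j+k\le3$.*

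*Proof.* Write $\sigma=e^{-U}$. By Lemma 1, $\Delta U=O(1)$ and $1+|\nabla U|^2\asymp w^2$. For $f\in C_c^\infty$,

$$\int f^2|\nabla U|^2\sigma=\int(f^2\Delta U+2f\nabla f\cdot\nabla U)\sigma.$$

Cauchy–Schwarz and density give (6) on $H^1(\sigma)$.

Since $w\to\infty$, the last term of (6) can be absorbed into the left side outside a fixed ball. On that ball $\sigma\asymp1$. If $\bar f$ is the Lebesgue average of $f$ there, the ordinary Poincaré inequality gives $\|w(f-\bar f)\|_\sigma\lesssim\|\nabla f\|_\sigma$. For mean-zero $f$, it follows that $\|f\|_\sigma\le\|f-\bar f\|_\sigma\lesssim\|\nabla f\|_\sigma$.

For compactly supported $f$, integration by parts gives

$$\|\nabla^2f\|^2=\|\Delta_\rho f\|^2-\int\nabla f\cdot\nabla^2V\,\nabla f\,\rho\lesssim\|\Delta_\rho f\|^2+\|\nabla f\|^2.$$

The inequality extends to all $f\in H^1$ with $\Delta_\rho f\in L^2$, by interior regularity and cutoffs $\zeta(x/R)$. Indeed, $\Delta_\rho[\zeta(\cdot/R)]$ is bounded uniformly in $R\ge1$, because $|\nabla V|\lesssim1+|x|$.

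Apply the inequality to $\phi$, and then to $\partial_i\phi$, which satisfies $\Delta_\rho\partial_i\phi=\nabla\partial_iV\cdot\nabla\phi-\partial_ih$. Since (1) and (6) give $\|\phi\|_{H^1}\lesssim\|h-\hat h\|\lesssim\|\nabla h\|$, the result is $\|\phi\|_{H^3}\lesssim\|\nabla h\|$. As $w$ is Lipschitz, repeated use of (6) finishes the proof. ∎

Integration by parts and (6) show that, for a vector field $F$ and a function $v$ in $H^1(\pi)$,

$$|\langle F,\nabla v\rangle_\pi|\lesssim\|F\|_{H^1(\pi)}\|v\|_\pi.\tag{7}$$

**Energy and spectral gap.** Define

$$\mathcal E(f,v):=\frac1{2\epsilon}\int\operatorname{Cov}_x(f,v)\,\pi=\frac1{2\epsilon}\langle(I-T^2)f,v\rangle_\pi,\qquad[v]:=\mathcal E(v,v)^{1/2}.$$

The densities $T(x,\cdot)$ form an exponential family with parameter $x/2\epsilon$, so

$$\nabla Tv=\frac{\operatorname{Cov}_x(\tilde Y,v)}{2\epsilon},\qquad\nabla^2Tv=\frac{\operatorname{Cov}_x(\tilde Y\tilde Y^\top,v)}{4\epsilon^2}.\tag{8}$$

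By (5) and Cauchy–Schwarz, $T$ maps $L^2(\pi)$ into $H^2(\pi)$, and

$$|\nabla Tv|^2\le\epsilon^{-1}\operatorname{Var}_xv,\qquad\|\nabla Tv\|_\pi\lesssim[v]\lesssim\|\nabla v\|_\pi.\tag{9}$$

If $\int v\pi=0$, Lemma 2 and (9) give $\|Tv\|_\pi^2\lesssim[v]^2=(\|v\|^2_\pi-\|Tv\|_\pi^2)/2\epsilon$. Therefore

$$\|Tv\|_\pi\le(1-c\epsilon)\|v\|_\pi.\tag{10}$$

In particular, $\phi_\epsilon=\epsilon\sum_{k\ge0}T^k(h-\hat h_\epsilon)$ solves (2), uniquely up to a constant.

**Lemma 3.** *For $v\in L^2(\pi)$ and $f$ in the indicated spaces,*

$$\|Tf-f\|_\pi\lesssim\epsilon\|f\|_{H^2},\qquad\|\nabla Tf-\nabla f\|_\pi\lesssim\epsilon\|f\|_{H^3},\tag{11}$$

$$|\mathcal E(f,v)-\langle\nabla f,\nabla Tv\rangle_\pi|\lesssim\epsilon\|f\|_{H^3}[v].\tag{12}$$

*Proof.* Put $b=T\nabla f$ and $H=T\nabla^2f$. For fixed $x$, apply (5) twice and three times, respectively, to obtain

$$
\begin{aligned}
\operatorname{Var}_x\big(f-b(x)\cdot\tilde Y\big)&\le(4\epsilon)^2\,T(|\nabla^2f|^2)(x),\\
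\operatorname{Var}_x\big(f-b(x)\cdot\tilde Y-\tfrac12\tilde Y\cdot H(x)\tilde Y\big)&\le(4\epsilon)^3\,T(|\nabla^3f|^2)(x).
\end{aligned}
$$

The iteration is valid because each intermediate derivative has $\mathsf E_x$-mean zero. Using (8), the invariance of $\pi$, and $\pi\lesssim\rho$, these bounds yield

$$
\begin{aligned}
\mathcal E(f,v)&=\langle b,\nabla Tv\rangle_\pi+O(\|\nabla^2f\|\,\|v\|_\pi),\\
\mathcal E(f,v)&=\langle b,\nabla Tv\rangle_\pi+\epsilon\langle H,\nabla^2Tv\rangle_\pi+O(\epsilon\|\nabla^3f\|\,[v]).
\end{aligned}
$$

By (9), $T$ is bounded on $H^1(\pi)$ uniformly in $\epsilon$. The first line and (7) then give $\|(I-T^2)f\|_\pi\lesssim\epsilon\|f\|_{H^2}$. Since $T\ge0$, this implies the first bound in (11).

Consequently $\|b-\nabla f\|_\pi\lesssim\epsilon\|f\|_{H^3}$. The second line now gives (12), because (7) bounds its middle term by $C\epsilon\|H\|_{H^1(\pi)}\|\nabla Tv\|_\pi$.

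Finally, moving the derivative inside the convolutions gives $\nabla Tf=b+\operatorname{Cov}_x(f,\nabla\log q)$. By Lemma 1, the covariance is at most $C\epsilon\,(T|\nabla f|^2)^{1/2}$ in size. This proves the second bound in (11). ∎

### B. Proof of Theorem 1: Bias

By linearity, take $\hat h=0$ and $\|\nabla h\|=1$. Put $e=\phi_\epsilon-\phi$, with the free constant chosen so that $\int e\pi=0$, and put $\psi=Te$. By Lemma 2 and (9), $\|w\psi\|_\pi+\|\nabla\psi\|_\pi\lesssim[e]$.

**Energy estimate.** Equation (2) gives

$$\mathcal E(\phi_\epsilon,e)=\langle h,\psi\rangle_\pi+\tfrac12\langle h,(I-T)e\rangle_\pi.$$

The last term is at most $\epsilon[h][e]\lesssim\epsilon[e]$ in size, because $0\le I-T\le I-T^2$. Subtracting (12) for $f=\phi$ leaves

$$[e]^2=\int(h\psi-\mathsf K\cdot\nabla\psi)\,\pi+O(\epsilon)[e].$$

By (1), an integral of this form vanishes when the weight is $\rho$. To compare the weights, choose $A$ with $|\log(\pi/\rho)|\le A\epsilon w^2$ and set $\chi=e^{-A\epsilon w^2}$. Then

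$$0\le\pi-\chi\rho\lesssim\epsilon w^2\pi,\qquad|\nabla\chi|\rho\lesssim\epsilon w\pi,\qquad\chi\psi\in H^1.$$

Testing (1) with $\chi\psi$ shows that the integral equals

$$\int(h\psi-\mathsf K\cdot\nabla\psi)(\pi-\chi\rho)+\int\psi\,\mathsf K\cdot\nabla\chi\,\rho.$$

This is at most $C\epsilon(\|wh\|+\|w^2\mathsf K\|)[e]\lesssim\epsilon[e]$, by Lemma 2. Hence $[e]\lesssim\epsilon$. Now

$$e=Te+(T\phi-\phi)+\epsilon(h-\hat h_\epsilon),\tag{13}$$

so (9), (11) and Lemma 2 give

$$\|we\|_\pi\lesssim\|\nabla e\|_\pi\lesssim\epsilon.\tag{14}$$

For (G1), $\mathsf K_\epsilon-\mathsf K=\nabla e$, so this is the required bound with $\pi$ in place of $\rho$.

**From $\pi$ to $\rho$.** Let $S=\{\epsilon w^2>\Lambda\}$, where the constant $\Lambda\ge1$ is fixed below. Off $S$, (4) gives $\rho\lesssim\pi$, so only $S$ needs attention. With $z=y-x$, Lemma 1 and Taylor's formula for $\log(q/\sqrt\rho)$ give

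$$T(x,y)\sqrt{\frac{\rho(x)}{\rho(y)}}\lesssim g(z)\,e^{-c\epsilon w(x)^2+C\sqrt\epsilon\,w(x)|z|+C|z|^2}\lesssim e^{-c\epsilon w(x)^2/2}g_{2\epsilon}(z).$$

Also $w(x)\lesssim w(y)(1+|z|)$, and for $x\in S$,

$$|\nabla_x\log T(x,y)|\lesssim w(x)+|z|/\epsilon\le w(x)(1+|z|/\sqrt\epsilon).$$

For $\Lambda$ large enough, Young's convolution inequality therefore yields

$$\|1_Sw^jTf\|+\|1_Sw^{j-1}\nabla Tf\|\le\tfrac12\|w^jf\|,\qquad j=1,3.\tag{15}$$

Let $T_S=1_ST1_S$. By (13), $1_Se=T_S(1_Se)+f_0$, where

$$f_0=1_S\big(T(1_{S^c}e)+T\phi-\phi+\epsilon(h-\hat h_\epsilon)\big).$$

Since $1_S\le\epsilon w^2$, (14) and (15) give $\|wf_0\|\lesssim\epsilon+\epsilon\|w^3\phi\|\lesssim\epsilon$. By (10) and $\pi(S^c)>0$, $T_S$ is a strict contraction on $L^2(\pi)$, so $1_Se=\sum_kT_S^kf_0$. Summing this series with (15), and using (14) off $S$, gives $\|we\|\lesssim\epsilon$. A last use of (15) gives

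$$\|1_S(\nabla T\phi_\epsilon-\mathsf K)\|\le\|1_S\nabla Te\|+\epsilon\|1_Sw^2\nabla T\phi\|+\epsilon\|w^2\mathsf K\|\lesssim\epsilon.$$

This proves the claim for (G1). The claim for (G2) follows because $\|\nabla Th\|\lesssim\|\nabla Th\|_\pi+\|wh\|\lesssim1$. ∎

### C. Proof of Theorem 1: Variance

Constants may now depend on $h$ and $B$. Take $B=B_R$, centered at the origin, and put $D=B_{R+5}$ and $\delta=(N\epsilon^{d/2})^{-1/2}$.

On a cube $Q$ of side $\sqrt\epsilon$, one has $G\mu_N\gtrsim\epsilon^{-d/2}\mu_N(Q)$. Thus, for every sample,

$$\int_Qs_N^2\,d\mu_N\lesssim\epsilon^{d/2},\qquad\nu_N(Q)\lesssim1.\tag{16}$$

Fix $\epsilon$. Almost surely $\mu_N\to\rho$ weakly. Hence $s_N\to s$ locally uniformly, and $\nu_N\to q$ weakly on each ball. Since (16) controls the tails, $G\nu_N\to Gq$ in $C^1_{\rm loc}$. By Lemma 1, for all large $N$,

$$s_N\asymp1,\quad G\nu_N\asymp1,\quad|\nabla G\nu_N|\lesssim1\quad\text{on }D,\tag{17}$$

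and each unit ball in $D$ has $\nu_N$-mass $\gtrsim1$. In particular, $\mu_N$, $\nu_N$ and $\pi_N$ are comparable on $D$.

**Lemma 4 (Stability).** *Almost surely, for all large $N$, every function $e$ satisfies*

$$\|1_B\nabla T_Ne\|\lesssim\epsilon^{-3/2}\big(\|r\|_{L^1(\pi_N)}+\|1_Dr\|_{\pi_N}\big),\qquad r:=(I-T_N)e.$$

*Proof.* Put $n=\lceil1/\epsilon\rceil$ and $m=n\|r\|_{L^1(\pi_N)}$. Subtract a constant so that $\int_De\,d\nu_N=0$.

*Step 1: an $L^1$ bound.* For $x,y\in D$, consider the part of $T_N^n(x,dy)$ due to paths that stay in $2D$. Its $\nu_N$-density converges, uniformly in $x,y$, to

$$\frac1{Gq(x)}\int_{(2D)^{n-1}}\prod_{k=1}^ng(x_k-x_{k-1})\prod_{k=1}^{n-1}\frac{q}{Gq}(x_k)\,dx_k,\qquad x_0=x,\quad x_n=y.$$

By (4), the second product is $\gtrsim1$. The first integrates to at least $g_{n\epsilon}(x-y)$ times the probability that a Brownian bridge of duration $n\epsilon\in[1,2]$ stays within distance $1$ of its chord. Hence, for large $N$, $T_N^n(x,\cdot)\ge c1_D\nu_N$ for all $x\in D$.

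Since $\int_De\,d\nu_N=0$, it follows that $T_N^n|e|-|T_N^ne|\ge c1_D\int_D|e|\,d\nu_N$. Integrating against the invariant measure $\pi_N$ gives

$$\int_D|e|\,d\nu_N\lesssim\int(|e|-|T_N^ne|)\,d\pi_N\le\|e-T_N^ne\|_{L^1(\pi_N)}\le m.\tag{18}$$

*Step 2: distant particles.* The function $T_N|e|-|e|+|r|$ is nonnegative and has $\pi_N$-integral $m/n$. Together with (18), this gives

$$\int|e|\,G(1_D\nu_N)\,d\nu_N=\int_DT_N|e|\,d\pi_N\lesssim m.$$

If $|x|\le R+2$ and $y\notin D$, the unit ball centered at $(R+4)y/|y|$ lies within distance $|x-y|-1$ of $y$. So $G(1_D\nu_N)(y)\gtrsim\epsilon^{-1}|x-y|\,g(x-y)$, and

$$\int_{D^c}|x-y|\,g(x-y)|e(y)|\,\nu_N(dy)\lesssim\epsilon m,\qquad|x|\le R+2.\tag{19}$$

*Step 3: from $L^1$ to $L^2$.* Let $0\le\eta\le1$ be smooth, equal to $1$ on $B_{R+1}$, and supported in $B_{R+2}$. For $x\in B$ and $2\le k\le n$, define

$$\psi_k=\eta\,g_{k\epsilon}(x-\cdot),\qquad I_k(x)=\int\psi_k|e|\,d\nu_N,\qquad J_k(x)=\int\psi_k|r|\,d\nu_N.$$

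The function $(1-\eta)g_t(x-\cdot)$ and its space and time derivatives are bounded uniformly for $t\le2$. Therefore $G\psi_k=\psi_{k+1}+O(\epsilon)$ for $k<n$. By (4) and the convergence of $\nu_N$, for large $N$ and uniformly in $x$ and $k$,

$$\int\psi_k\,d\nu_N\lesssim1,\qquad G\Big(\frac{\psi_k\nu_N}{G\nu_N}\Big)\le(1+C\epsilon)\psi_{k+1}+C\epsilon\quad\text{on }D.$$

Integrate $|e|\le T_N|e|+|r|$ against $\psi_k\nu_N$. Using (18) on $D$ and (19) off $D$ gives

$$I_k\le(1+C\epsilon)I_{k+1}+C\epsilon m+J_k.$$

Here $I_n\lesssim m$ by (18). Also $J_k^2\lesssim\int\psi_kr^2d\nu_N$, and integration in $x$ gives $\|1_BJ_k\|\lesssim\|1_Dr\|_{\pi_N}$. Iterating, $\|1_BI_2\|\lesssim m+n\|1_Dr\|_{\pi_N}$. Finally, (17)–(19) give, for $x\in B$,

$$|\nabla T_Ne(x)|\lesssim\int\Big(1+\frac{|x-y|}\epsilon\Big)g(x-y)|e(y)|\,\nu_N(dy)\lesssim\epsilon^{-1/2}(I_2(x)+m).\qquad∎$$

**Lemma 5 (Sampling).** *Let $N\ge3$ and $\xi_f=G(f\nu_N)-G(fq)$. For every $x$,*

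$$\mathsf E\big[\xi_f(x)^2+\epsilon|\nabla\xi_f(x)|^2\big]\lesssim\delta^2\,T(f^2)(x).$$

*Conditionally on $X^1=x$, one has $\mathsf E\,s_N(x)^2\lesssim s(x)^2$ and, if $Tf(x)=0$, also $\mathsf E\,\xi_f(x)^2\lesssim\delta^2\big(T(f^2)(x)+f(x)^2\big)$.*

*Proof.* Put $\gamma=\sqrt{G\mu_N}-\sqrt{G\rho}$. Then $\mathsf E\gamma(y)^2\lesssim\delta^2$ for each $y$, even conditionally on one or two particles. Indeed, those particles contribute $O(\delta^2)$ to $G\mu_N(y)$. The remaining sum $\Sigma$ has mean $G\rho(y)+O(\delta^2)$, and

$$\mathsf E(\sqrt\Sigma-\sqrt{\mathsf E\Sigma})^2\le\operatorname{Var}\Sigma/\mathsf E\Sigma\le g(0)/N.$$

Let $F(y)$ be $g(x-y)f(y)$ or a component of $\sqrt\epsilon\,\nabla g(x-y)f(y)$. The quantity to be estimated is

$$\int F\,d\nu_N-\int Fq=\int Fs\,d(\mu_N-\rho)-\int Fs\,s_N\gamma\,d\mu_N.$$

With $\kappa(y)=e^{-|x-y|^2/16\epsilon}$, summing (16) over cubes gives $\int\kappa s_N^2\,d\mu_N\lesssim\epsilon^{d/2}$. Use independence for the first term and Cauchy–Schwarz for the second. Both have second moment $\lesssim N^{-1}\int F^2sq/\kappa$.

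Jensen's inequality and A3 give

$$G\rho(y)=\kappa(y)^4\int g(u)e^{(y-x)\cdot u/2\epsilon-V(x+u)}du\ge\kappa(y)^4e^{-GV(x)}\gtrsim\kappa(y)^4\rho(x).$$

Thus $\kappa^2s\lesssim\rho(x)^{-1/2}$. Since $F^2/\kappa\lesssim\epsilon^{-d/2}\kappa^2g(x-\cdot)f^2$, the second moment is $\lesssim\delta^2G(f^2q)(x)/\sqrt{\rho(x)}$. By (4), this proves the first claim.

Given $X^1=x$, one has $s_N(x)\lesssim1/\delta$, so $s_N/s\le1+C|\gamma|/\delta$ at $x$. This proves the second claim. For the third, the first particle contributes $O(\delta|f(x)|)$ to $\xi_f(x)$. The argument above applies to the other particles, since $\int Fq=0$. ∎

**A weighted energy bound.** Let $\omega=(1+|x|^2)^d$ and $\beta(x)^2=\operatorname{Var}_x\phi_\epsilon+\epsilon^2(h(x)-\hat h_\epsilon)^2$. Then

$$\int\omega\beta^2\pi\lesssim\epsilon.\tag{20}$$

To see this, take $p<\infty$ and let $\Pi$ denote averaging under $\pi$. By (10) and Riesz–Thorin interpolation, $T^k-\Pi$ has norm at most $2(1-c\epsilon)^{2k/p}$ on $L^p(\pi)$. So the mean-zero solution has $\|\phi_\epsilon\|_{L^p(\pi)}\lesssim1$. Reversibility and (2) give

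$$\int\omega\operatorname{Var}_x\phi_\epsilon\,\pi=\int(T\omega-\omega)\phi_\epsilon^2\,\pi+\epsilon\int\omega(h-\hat h_\epsilon)(\phi_\epsilon+T\phi_\epsilon)\,\pi.$$

By Lemma 1 and Sec. II-C, $|\mathsf E_xY-x|\lesssim\epsilon w$ and $\mathsf E_x|\tilde Y|^k\lesssim\epsilon^{k/2}$. Hence $|T\omega-\omega|$ is at most $\epsilon$ times a fixed polynomial. All moments of $\rho$ are finite by Lemma 2 and Sec. II-C, so Hölder's inequality proves (20).

**Conclusion.** Let $\Omega_N$ be the event on which (17), the lower bound on masses of unit balls, and the conclusion of Lemma 4 hold; take it empty for $N<3$. Then $\mathsf P(\Omega_N)\to1$. With $e=\phi^{(N)}_\epsilon-\phi_\epsilon$,

$$\mathsf K^{(N)}_\epsilon-\mathsf K_\epsilon=\nabla T_Ne+\nabla(T_N-T)v,$$

where $v=\phi_\epsilon$ for (G1) and $v=\phi_\epsilon+\epsilon h$ for (G2).

For the first term, (2) shows that $(I-T_N)e$ equals $r_0:=(T_N-T)\phi_\epsilon$ minus its $\pi_N$-average. Subtracting that average increases the right side of Lemma 4 by at most a constant factor. Now $r_0(x)G\nu_N(x)=\xi_f(x)$ with $f=\phi_\epsilon-T\phi_\epsilon(x)$. Conditioning on one particle, Lemma 5 and (20) give

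$$\mathsf E\|r_0\|_{L^1(\pi_N)}\lesssim\delta\int\beta q\lesssim\delta\sqrt\epsilon,\qquad\mathsf E\big[1_{\Omega_N}\|1_Dr_0\|^2_{\pi_N}\big]\lesssim\delta^2\int_D\beta^2\rho\lesssim\delta^2\epsilon.$$

The first bound uses $q^2\lesssim\pi$ and $\int\omega^{-1}dx<\infty$. Lemma 4 then yields $\mathsf E[1_{\Omega_N}\|1_B\nabla T_Ne\|]\lesssim\delta/\epsilon$.

For the second term, fix $x\in B$ and put $f=v-Tv(x)$. At $x$, the quotient rule gives

$$\nabla(T_N-T)v=\frac{\nabla\xi_f-\xi_1\nabla Tv-\xi_f\nabla\log G\nu_N}{G\nu_N}.$$

By Lemma 5, (9) and (17), its second moment on $\Omega_N$ is $\lesssim\delta^2\epsilon^{-1}\operatorname{Var}_xv$. Integration over $B$ gives at most $C\delta^2[v]^2\lesssim\delta^2$.

The two terms together contribute $O(\delta/\epsilon)=O(N^{-1/2}\epsilon^{-1-d/4})$. ∎

### D. Proof of Proposition 1

Constants here may depend on $\epsilon$ and $N$. If $\rho$ is even and nonincreasing in $|x|$, Cauchy–Schwarz gives

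$$|f(x)-f(y)|\le\|f'\|\sqrt{2x/\rho(x)},\qquad|y|\le x.\tag{21}$$

**Part 1.** Suppose $X^1,\dots,X^{N-1}\in[-1,0]$ and $X^N=t$ is large. Since $g(0)/N\le G\mu_N(X^i)\le g(0)$, every particle has weight $\asymp1$ under both $\nu_N$ and $\pi_N$. Hence $h(X^N)-\hat h_N\gtrsim t$, while the chain leaves $X^N$ with probability $\lesssim e^{-t^2/4\epsilon}$. Equation (2) at $X^N$ forces

$$\phi_\epsilon^{(N)}(X^N)-\phi^{(N)}_\epsilon(X^j)\gtrsim t\,e^{t^2/4\epsilon}\quad\text{for some }j<N.$$

Either gain is the derivative of a function that differs from $\phi_\epsilon^{(N)}$ by $O(t)$ at the particles. By (21), $\|\mathsf K_\epsilon^{(N)}\|\gtrsim e^{t^2/4\epsilon-t^2/4}$. This is not integrable against $e^{-t^2/2}dt$ when $\epsilon\le1/3$. On the other hand, $T$ contracts linear functions to linear functions, so $\mathsf K_\epsilon$ is constant. The claim follows.

The time-integral form in [1] replaces $h$ by the average of $T_Nh$ over bandwidths in $(0,\epsilon)$. This changes its values at these particles by $O(1)$, so the same proof applies.

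**Part 2.** Let $V_0$ be even, continuous and piecewise linear, with

$$V_0'=2a\ \text{ on }(a/2,a),\qquad V_0'=a\ \text{ on }(a,2a),\qquad a=4^n,\quad n\ge n_0,$$

and constant on the remaining interval around $0$. Mollify each corner at scale $\lambda/a$, with $\lambda$ a large constant and $n_0$ large, and normalize. The resulting smooth $V$ satisfies $V=V_0+O(1)$. For large $x$ it has $V'\asymp x$ and $V''\le(V')^2/4$, so A1 holds. The function $h=\rho^{-1/2}/(1+x^2)$ satisfies A2.

Fix $\epsilon\le1/128$ and let $a\to\infty$. Replacing $V$ by $V_0-V_0(a)$ changes $T(x,y)$ only by bounded factors, so the kernel may be estimated with this potential. In the coordinate $t=x-a$,

$$\rho\le e^{-2at}+e^{-at}\ \text{ on }\mathbb R,\qquad\rho=\max(e^{-2at},e^{-at})\ \text{ on }[-a/2,a].$$

Gaussian integration gives $G\rho\lesssim e^{4\epsilon a^2-2at}$ for $t\le3\epsilon a$, and the reverse inequality for $|t|\le a/4$. Hence

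$$q\gtrsim e^{-2\epsilon a^2}\ \text{ on }[0,3\epsilon a],\qquad q\lesssim e^{-2\epsilon a^2}(1+e^{-at})\ \text{ on }[-a/4,a/4].$$

Unimodality gives $G\rho\gtrsim\rho$, so $q\lesssim\sqrt\rho\lesssim e^{a|t|}$ everywhere. In particular, $Th$ is finite and smooth. The region $|t|>a/4$ contributes $O(e^{-a^2/(512\epsilon)})$ to $Gq$ at $t=\epsilon a$, and therefore $Gq\lesssim e^{-2\epsilon a^2}$ at that point.

It follows that $T(x,y)\gtrsim1$ for $x=a+\epsilon a$ and $y\in[x+1,x+2]$. For such $y$, $\rho(x)/\rho(y)\gtrsim e^a$. Thus, for the normalized density,

$$\sqrt{\rho(x)}\,Th(x)\gtrsim e^{a/2}/a^2.$$

If $(Th)'$ were in $L^2$, then (21) with $y=0$ would bound the left side by $C\sqrt a$. This is a contradiction. ∎
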